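# The Cost of the RL-Linear Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajima and Kotani showed by a subset construction that every linear grammar has an equivalent RL-linear grammar, in which the only nondeterminism is the choice between the two ends of the word. We ask how large this normal form must be. For a grammar with $n$ nonterminals the worst case is exactly $2^n-1$, already over two letters. In contrast, nondeterministic finite automata and even linear grammars over a fixed alphabet have normal forms of polynomial size. If a grammar over $\sigma$ letters never uses the same end more than $r$ times in a row, the optimal degree of the polynomial is asymptotically $(\log_2\sigma)/\eta_r$, where $\eta_r$ is the binary entropy of $1/(r+1)$. Finally, under every regular restriction on the order of the ends, the cost is either polynomial or $2^{\Theta(n)}$, and we characterize the two cases.

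**Keywords:** linear language, RL-linear grammar, normal form, determinization, descriptional complexity.

## 1 Introduction

The running time of a grammatical inference algorithm is measured against the size of a target grammar, which is usually assumed to be in a normal form. Tajima and Kotani [11] introduced such a form for linear grammars. In an *RL-linear* grammar every rule emits one letter at the left or right end, and the current nonterminal, the end and the letter determine the next nonterminal. They proved that every linear grammar can be converted to this form, and gave a learning algorithm for the subclass in which each nonterminal uses only one end. They did not consider the size of the converted grammar. The classical lower bound for determinization does not apply, because an RL-linear grammar may be ambiguous and may emit the letters in a different order from the original.

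RL-linear grammars are essentially the biautomata of Klíma and Polák [8] without the two conditions that make the reading order irrelevant. Holzer and Jakobi [5,6] studied biautomata with and without these conditions, including their determinization. The tight size bounds that we know of assume the conditions. A deterministic biautomaton that satisfies them contains a deterministic finite automaton for its language, so converting a nondeterministic finite automaton (NFA) to that model is exponential.

The closest positive result is due to Lavado, Pighizzini and Seki [9]. An NFA that accepts no unary word can be determinized with polynomially many states if the letters of each word may be permuted. Their idea of encoding a guess in the order of letters also underlies our conversion, but here the language must be preserved exactly.

This paper asks when the subset construction of [11] is necessary. We obtain the following answer.

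- In general it is exactly optimal (Theorem 1).
- If no end is used more than $r$ times in a row, polynomial size suffices. We determine the degree up to lower order terms (Theorems 2 and 3).
- For an NFA with $n$ states over $\sigma$ letters, the worst case lies between $n^{\log\sigma-1-o(1)}$ and $n^{2\log\sigma+4+o(1)}$ (Theorem 4).
- Under a regular restriction on the order of the ends, the cost is exponential if a one-sided repetition can precede a two-sided repetition. Otherwise it is polynomial (Theorem 5).

## 2 Preliminaries

The alphabet $\Sigma$ has $\sigma\ge2$ letters, two of which are $a$ and $b$. Logarithms have base 2. A *grammar* is a tuple $G=(N,\Sigma,P,S)$ whose rules have the forms
$$A\to eB,\qquad A\to Be,\qquad A\to e\qquad(A,B\in N,\ e\in\Sigma).$$
Every $\varepsilon$-free linear grammar takes this form after long rules are split and unit rules are removed. The *size* of $G$ is $|N|$. As in [11], generated languages do not contain the empty word $\varepsilon$, and we disregard it when converting automata.

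An application of $A\to eB$ is an *$\mathsf L$-step*, and an application of $A\to Be$ is an *$\mathsf R$-step*. Either step *emits* $e$. The final rule $A\to e$ is not counted as a step. The *schedule* of a derivation is the word over $\{\mathsf L,\mathsf R\}$ that lists the sides of its steps.

**Definition 1 ([11]).** A grammar is *RL-linear* if for all $A\in N$ and $e\in\Sigma$ it has at most one rule of the form $A\to eB$ and at most one of the form $A\to Be$.

We write $\operatorname{rl}(W)$ for the least size of an RL-linear grammar that generates $W$. The subset construction, applied to each pair of a side and a letter, uses the nonempty subsets of $N$ as nonterminals. Thus
$$\operatorname{rl}(L(G))\le 2^{|N|}-1. \tag{1}$$

We use two facts repeatedly. In an RL-linear grammar, the nonterminal after $t$ steps is determined by the sides and letters of those steps. In any grammar, two derivations that reach the same nonterminal can be *spliced*: the beginning of one can be continued by the rest of the other.

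**Definition 2.** A grammar *follows* $K\subseteq\{\mathsf L,\mathsf R\}^*$ if every derivation of a terminal word from $S$ has its schedule in $K$. Let $f_K(n)$ be the maximum of $\operatorname{rl}(L(G))$ over grammars on $\Sigma$ of size at most $n$ that follow $K$.

A *block* of a word is a maximal factor of equal letters. For $r\ge1$, let $K_r$ be the set of schedules whose blocks have length at most $r$. Put
$$\eta_r=\log(r+1)-\frac r{r+1}\log r .$$
For every multiple $T$ of $r+1$ we have the standard estimate
$$\frac{2^{\eta_rT}}{T+1}\le\binom{T}{T/(r+1)}\le2^{\eta_rT}. \tag{2}$$
Unless stated otherwise, asymptotic notation treats $\Sigma$, $r$ and $K$ as fixed.

## 3 The Worst Case

We use an automaton of Leung [10]. For $n\ge2$, the NFA $M_n$ has states $Q=\{0,\dots,n-1\}$ and transitions
$$i\xrightarrow{a}(i+1)\bmod n,\qquad 0\xrightarrow{a}0,\qquad i\xrightarrow{b}i\quad(i\ne0).$$
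A word in $\{a,b\}^*$ is *closed* if it labels a path from 0 to 0, and *dead* if it labels no path at all. Products of closed words are closed. A word with a dead factor is dead.

**Lemma 1.** *There are words $u_X$ for $X\subseteq Q$ and $v_q$ for $q\in Q$ such that $u_Xv_q$ is closed if $q\in X$ and dead otherwise.*

*Proof.* The word $\tau=(ab)^{n-1}a$ connects 0 to 0 and connects no other pair of states. The word $ba$ takes each $i\ne0$ only to $(i+1)\bmod n$, and cannot be read from 0. Hence $v_q=(ba)^{(n-q)\bmod n}\tau$ connects $q$ to 0 and no other pair.

Let $b_i=\varepsilon$ for $i\in X$ and $b_i=b$ for $i\notin X$. Put
$$u_X=\tau a^{n-1}\,b_{n-1}\,a\,b_{n-2}\cdots a\,b_0 .$$
Every path with this label starts at 0. After $\tau a^{n-1}$ the reachable set is $Q$. By downward induction on $i$, after $b_i$ it is $Q\setminus\{j-i\mid j\ge i,\ j\notin X\}$. At the end it is $X$. □

The next lemma adapts the repetition argument used by Goldstine, Kintala and Wotschke [4] for automata with finite nondeterminism. Condition (iii) limits the number of $\mathsf R$-steps that can serve as guesses.

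**Lemma 2.** *Let $h$ be a nonerasing morphism on $\{a,b\}^*$, let $x,y$ be words with $y\ne\varepsilon$, and let $m\ge2^n$. Suppose that a language $W$ satisfies:*

- *(i) $x\,h(w)\,y\,a^m\in W$ for every closed $w$;*
- *(ii) $x\,h(w)\,y\,a^m\notin W$ for every dead $w$;*
- *(iii) $z\,y\,a^{m'}\notin W$ for every word $z$ and every $m'<m$.*

*Then every RL-linear grammar for $W$ has at least $2^n-1$ nonterminals.*

*Proof.* Suppose that one has nonterminals $A_1,\dots,A_s$ with $s<2^n-1$. Let $A\cdot w$ be the nonterminal reached from $A$ by emitting $h(w)$ with $\mathsf L$-steps only, or $\bot$ if this is impossible. Put $\bot\cdot w=\bot$.

Let $A$ be a nonterminal or $\bot$. Two of the $2^n$ values $A\cdot u_X$ coincide, say for $X$ and $X'$ with $q\in X\setminus X'$. So the closed word $w_A=u_Xv_q$ and the dead word $u_{X'}v_q$ have the same effect on $A$.

Define $Z_0=\varepsilon$ and $Z_i=Z_{i-1}w_{A_i\cdot Z_{i-1}}$, and let $Z=Z_s$. This word is closed. Replacing its $i$-th factor by the corresponding dead word gives a dead word $Z'_i$ with $A_i\cdot Z'_i=A_i\cdot Z$.

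By (i), the word $x\,h(Z)^{2^n}y\,a^m$ has a derivation. Take its longest initial sequence of steps that has at most $2^n$ $\mathsf R$-steps and whose $\mathsf L$-steps stay within the prefix $x\,h(Z)^{2^n}$.

If this sequence has fewer than $2^n$ $\mathsf R$-steps, then it emits the whole prefix. Some copy of $h(Z)$ is therefore emitted by consecutive $\mathsf L$-steps, starting from some $A_i$. Replacing that copy by $h(Z'_i)$ contradicts (ii).

Otherwise, two of its $\mathsf R$-steps end in the same nonterminal. Deleting the steps between these two occurrences leaves $y$ intact and removes at least one of the final $a$'s. This contradicts (iii). □

**Theorem 1.** *For every $n\ge2$ there is a grammar $G$ of size $n$ over $\{a,b\}$ with $\operatorname{rl}(L(G))=2^n-1$.*

*Proof.* The nonterminals are $A_0,\dots,A_{n-1}$, and $A_0$ is the start symbol. The rules are
$$A_i\to eA_j\ \text{ for each transition } i\xrightarrow{e}j,\qquad A_i\to A_ja\ \text{ for all } i,j,\qquad A_0\to b .$$
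The final rule always produces the last $b$ of the word. Call an arbitrary change of state without reading a *jump*, allowing the state to stay the same. Then $zba^m\in L(G)$ if and only if $M_n$ can read $z$ from 0 to 0 with $m$ jumps.

Let $d$ be a dead word. Let $m$ be the least number of jumps with which $d^{2^n}$ can be read from some state to 0, and let $p$ be such a state. This number is finite because both letters label transitions. Each copy of $d$ needs a jump strictly inside it, so $m\ge2^n$.

Apply Lemma 2 with $h$ the identity, $x=\varepsilon$ and $y=a^pd^{2^n}b$. Condition (i) holds because $a^p$ can lead from 0 to $p$. Condition (iii) holds by the minimality of $m$. Condition (ii) holds because a dead prefix needs an additional jump. The upper bound is (1). □

## 4 A Polynomial Conversion

If a stretch of a derivation uses both sides often, its letters can be emitted in many orders. We use the order to name the nonterminal at the end of the stretch.

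Let $G=(N,\Sigma,P,S)$ have size $n\ge2$ and follow $K_r$. Let $k$ be the least positive integer with $\binom{(r+1)k}{k}\ge n$, and put $T=(r+1)k$.

**[Code words]** For every $j$ with $k\le j\le T-k$, there are at least $n$ schedules of length $T$ with exactly $j$ letters $\mathsf L$. Choose distinct ones $\operatorname{code}(j,B)$ for $B\in N$.

**[Nonterminals]** The new grammar $H$ has nonterminals $[A,\pi,u,v]$. Here $A\in N$, the schedule $\pi$ is a proper prefix of a code word, and $u,v\in\Sigma^*$ have lengths $|\pi|_{\mathsf L}$ and $|\pi|_{\mathsf R}$. Write $[A]$ for $[A,\varepsilon,\varepsilon,\varepsilon]$. The start symbol is $[S]$.

**[Rules]** For each $e\in\Sigma$, the nonterminal $[A,\pi,u,v]$ has the following right-hand sides.

1. $e\,[A,\pi\mathsf L,ue,v]$, if $\pi\mathsf L$ is a proper prefix of a code word.
2. $[A,\pi\mathsf R,u,ev]\,e$, if $\pi\mathsf R$ is a proper prefix of a code word.
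3. $e\,[B]$, if $\pi\mathsf L=\operatorname{code}(j,B)$ for some $j$ and $A\Rightarrow_G^*ueBv$.
4. $[B]\,e$, if $\pi\mathsf R=\operatorname{code}(j,B)$ for some $j$ and $A\Rightarrow_G^*uBev$.
5. $e$, if $A\Rightarrow_G^*uev$.

**Theorem 2.** *The grammar $H$ is RL-linear, generates $L(G)$, and has size at most*
$$T^2n^2\sigma^T\le n^{(\log\sigma)/\eta_r+2+o(1)} .$$

*Proof.* A code word determines $B$ and is not a proper prefix of another code word. Hence $H$ is RL-linear. By induction on derivations, $[A,\pi,u,v]\Rightarrow_H^*w$ implies $A\Rightarrow_G^*uwv$ for every terminal word $w$. So $L(H)\subseteq L(G)$.

Conversely, cut a derivation in $G$ into stretches of $T$ steps and a final part with fewer than $T$ steps. Any $r+1$ consecutive steps use both sides, so a stretch $A\Rightarrow_G^*uBv$ has $k\le|u|\le T-k$. Following $\operatorname{code}(|u|,B)$ gives $[A]\Rightarrow_H^*u[B]v$. The final part derives a word $w$ with $|w|\le T$. The grammar $H$ derives $w$ by following the first $|w|-1$ sides of any code word and then using rule 5.

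There are at most $Tn$ code words, each with $T$ proper prefixes. This gives the bound $T^2n^2\sigma^T$. By (2), $T\le(\log n)/\eta_r+O(\log\log n)$. □

For fixed $\Sigma$ and $r$ the conversion takes polynomial time. It applies to even linear grammars, which follow $K_1$ when their rules are split alternately. It also applies to NFAs, by the observation of Amar and Putzolu [1] that regular languages are even linear.

**Lemma 3.** *An NFA with $n$ states has an equivalent grammar of size $2n^2+1$ that follows $K_1$.*

*Proof.* Use nonterminals $[p,q]_{\mathsf L}$ and $[p,q]_{\mathsf R}$ for the labels of nonempty paths from $p$ to $q$. A transition $p\xrightarrow{e}p'$ gives, for every $q$, the rules
$$[p,q]_{\mathsf L}\to e[p',q]_{\mathsf R},\qquad [q,p']_{\mathsf R}\to[q,p]_{\mathsf L}\,e,\qquad [p,p']_{\mathsf L}\to e,\qquad [p,p']_{\mathsf R}\to e.$$
A new start symbol receives the right-hand sides of all $[p,q]_{\mathsf L}$ with $p$ initial and $q$ final. □

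This has a consequence for learning. Angluin and Kharitonov [2] proved that NFAs are not polynomially predictable with membership queries if inverting RSA is intractable. By Theorem 2 and Lemma 3, the same holds for RL-linear grammars that generate regular languages.

## 5 The Degree of the Polynomial

The conversion stores all emitted letters until the schedule has supplied $\log n$ bits. We show that this storage is essentially unavoidable. The proof uses rectangles, as does the communication complexity approach to limited nondeterminism [7].

**Lemma 4.** *Let $Y$ be a set of $q$ keys, let $T\ge1$, and let $M\ge(T\sigma)^2+3$. There are functions $g_y:\Sigma^T\to\mathbb F_2$ for $y\in Y$, of the form $g_y(d)=\sum_{t=1}^T g_{y,t}(d_t)$, such that $V=\{(d,y)\mid g_y(d)=0\}$ has these properties.*

1. *$|V|\ge\sigma^Tq/2$.*
2. *Let $D\times Y'\subseteq V$. If $|D|\le q$ then $|D||Y'|\le Mq$. If $|D|>q$ then $|Y'|\le M$.*

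*Proof.* Put $\kappa=T\sigma$. Embed $\Sigma^T$ in $\mathbb F_2^\kappa$ by writing each letter as a unit vector. Choose the $g_y$ as independent uniformly random linear forms. For a subspace $U$, let $Z_U$ be the number of these forms that vanish on $U$. Then
$$\mathbb E\,[2^{Z_U}]=(1+1/|U|)^q\le2^{2q/|U|}.$$
By Markov's inequality, $Z_U\ge2q/|U|+\kappa^2+1$ has probability at most $2^{-\kappa^2-1}$. There are at most $2^{\kappa^2}$ subspaces, so we can fix forms for which this happens for no $U$. Add a constant to each $g_y$ so that it is zero on at least half of $\Sigma^T$. This gives property 1.

Let $D\times Y'\subseteq V$ with $D$ nonempty, and let $U$ be the span of the differences of elements of $D$. Then $|U|\ge|D|$, and the linear part of $g_y$ vanishes on $U$ for each $y\in Y'$. Hence $|Y'|\le2q/|D|+\kappa^2+1$, which gives property 2. □

**[Parameters]** Identify $\Sigma$ with $\mathbb Z_\sigma$. For a large integer $c$, put
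$$Y=\Sigma^c,\qquad q=\sigma^c,\qquad M=(\sigma\log q/\eta_r)^2+3 .$$
Let $\ell=(r+1)k$ be the largest multiple of $r+1$ such that
$$2^{\eta_r\ell}\le q/(4M). \tag{3}$$
Then $\eta_r\ell=\log q-O(\log\log q)$.

**[Rounds]** A *cell* consists of $r$ letters emitted on the left and then one letter emitted on the right. A *round* is a sequence of $k$ cells. It consists of a first cell, then some data cells, then some key cells. It carries *data* $d\in\Sigma^T$ and a *key* $y\in Y$. We fix one of two layouts.

- **Layout I.** There are $c$ key cells. The $i$-th letter of $y$ is the sum of the first left letter and the right letter of the $i$-th key cell. The data are all letters of the data cells, so $T=(r+1)(k-1-c)$.
- **Layout II.** There are $\lceil c/r\rceil$ key cells, and $y$ consists of their first $c$ left letters. The data are the left letters of the data cells, so $T=r(k-1-\lceil c/r\rceil)$.

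We use a layout only when $T\ge1$. Since $T\le\ell\le(\log q)/\eta_r$, Lemma 4 supplies a set $V$. A round is *valid* if its first cell contains only $a$'s and $(d,y)\in V$.

**[The language]** A word of $W$ consists of any number of valid rounds, nested from the outside inwards, with one letter $b$ inside them. We call this position the *center*. A word with $J$ rounds has $rkJ$ letters to the left of its center and $kJ$ to the right.

A grammar $G$ for $W$ guesses the key at the start of each round. It stores the key, the position in the round, the partial sum of $g_y$, and one letter of the current key cell. Thus $G$ has size at most $2\sigma\ell q+1$, and it follows $(\mathsf L^r\mathsf R)^*\subseteq K_r$.

Let $H$ be any RL-linear grammar for $W$. Let $s$ be its size, and let $J>s$.

**Lemma 5.** *The derivations in $H$ of words with $J$ rounds have at most $2^{rs+\eta_r\ell J}$ different schedules. Each of these schedules emits every letter of the first $J-s$ rounds from the same side as $G$.*

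*Proof.* Call an initial sequence of steps *outer* if it does not emit the center. We first show that every cycle $A\Rightarrow^+uAv$ in an outer sequence satisfies $|u|=r|v|$.

Insert $rk$ more copies of the cycle. The old center now has $rkJ_1$ letters to its left and $kJ_2$ to its right, where $J_1=J+|u|$ and $J_2=J+r|v|$. The new word belongs to $W$. By its length, it has $J'=(rJ_1+J_2)/(r+1)$ rounds. If $J_1\ne J_2$, then $\min(J_1,J_2)<J'$, so the old center lies in the first cell of a round. This is impossible because its letter is $b$.

Consider an outer sequence with $i$ $\mathsf L$-steps and $j$ $\mathsf R$-steps. Deleting a cycle preserves $i-rj$. It gives an outer sequence for a shorter word of $W$, whose center is the old center. The preceding argument holds for any number of rounds, so we may repeat the deletion until fewer than $s$ steps remain. Hence $|i-rj|\le rs$.

The longest outer sequence has $i=rkJ$ or $j=kJ$. It therefore satisfies
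$$i\ge r(kJ-s),\qquad j\ge kJ-s,\qquad i+j\ge\ell J-rs .$$
The first two inequalities prove the second assertion. By the third, the first $\ell J-rs$ sides of the schedule form a prefix of a word with $rkJ$ letters $\mathsf L$ and $kJ$ letters $\mathsf R$. By (2) there are at most $2^{\eta_r\ell J}$ such prefixes. Each has at most $2^{rs}$ completions. □

**Lemma 6.** *Put $\theta=2M(s/\sigma^T+1/q)$. With any one schedule, $H$ derives at most a fraction $\theta^{J-s}$ of the words of $W$ with $J$ rounds.*

*Proof.* Fix a schedule $\pi$ that derives such a word. For $i\le J-s$, let $t_i$ be the step at which $\pi$ emits the last data letter of round $i$. By Lemma 5, $t_1<t_2<\cdots$.

On the side used at step $t_i$, there are $c$ positions that contribute to the key of round $i$. Call them the *late* positions of the round. They are emitted after step $t_i$. When all other letters are fixed, the late letters correspond bijectively to the key.

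Fix all letters except the data letters and late letters of the first $J-s$ rounds, using values that occur in a word of $W$ with $J$ rounds. The words of $W$ with these fixed letters correspond to the sequences $((d_i,y_i))_i\in V^{J-s}$. Let $\mathcal A$ be the set of sequences whose words are derivable with $\pi$. It suffices to show that $|\mathcal A|\le(\theta|V|)^{J-s}$.

For a member of $\mathcal A$, let $B_i$ be the nonterminal after step $t_i$. Let $D_{i,B}$ and $Y_{i,B}$ be the sets of values of $d_i$ and $y_i$ among the members with $B_i=B$. Splicing two such derivations after step $t_i$ gives a word of $W$ whose $i$-th round has the data of the first and the key of the second. Thus
$$D_{i,B}\times Y_{i,B}\subseteq V .$$

Describe a member of $\mathcal A$ by one record for each $i$.

- If $|D_{i,B_i}|\le q$, record $B_i$ and the index of $(d_i,y_i)$ in $D_{i,B_i}\times Y_{i,B_i}$. By Lemma 4 there are at most $sMq$ such records.
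- Otherwise, record $d_i$ and the index of $y_i$ in $Y_{i,B_i}$. By Lemma 4 there are at most $\sigma^TM$ such records.

The records give all the data $d_i$ directly. They then give $y_1,y_2,\dots$ in turn. Indeed, since $H$ is RL-linear, $B_i$ is determined by $\pi$, the fixed letters, the data and $y_1,\dots,y_{i-1}$. Therefore
$$|\mathcal A|\le\bigl(M(sq+\sigma^T)\bigr)^{J-s}\le(\theta|V|)^{J-s}.\qquad\square$$

**Theorem 3.** *Let $E=(\log\sigma)/\eta_r$. Then*
$$n^{E-2-\min\{r,\;E/(r+1)\}-o(1)}\ \le\ f_{K_r}(n)\ \le\ n^{E+2+o(1)} .$$

*Proof.* The upper bound is Theorem 2. Every word of $W$ has a derivation in $H$, so Lemmas 5 and 6 give
$$2^{rs+\eta_r\ell J}\,\theta^{J-s}\ge1 .$$
Letting $J\to\infty$ yields $2^{\eta_r\ell}\theta\ge1$. By (3), this implies $sq/\sigma^T+1\ge2$, that is, $s\ge\sigma^T/q$.

We have $\sigma^\ell=q^{E-o(1)}$. In Layout I, $T=\ell-(r+1)(c+1)$, so $s\ge q^{E-r-2-o(1)}$. In Layout II, $T\ge r\ell/(r+1)-c-2r$, so $s\ge q^{rE/(r+1)-2-o(1)}$.

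Choose the layout with the larger limiting exponent. If that exponent is not positive, there is nothing to prove. Otherwise $T\ge1$ for large $c$, as required. Given $n$, take the largest $c$ with $2\sigma\ell q+1\le n$. Then $q=n^{1-o(1)}$, and the lower bound follows. □

Since $\min\{r,E/(r+1)\}\le\sqrt E$, both exponents are asymptotic to $E$ as $\sigma+r\to\infty$. For $r=1$, the case of even linear grammars, the degree lies between $\log\sigma-3$ and $\log\sigma+2$. For two letters and large $r$ it is asymptotic to $r/\log r$.

**Theorem 4.** *Every language $W$ accepted by an NFA with $n$ states satisfies $\operatorname{rl}(W)\le n^{2\log\sigma+4+o(1)}$. There are finite languages with such NFAs for which $\operatorname{rl}(W)\ge n^{\log\sigma-1-o(1)}$.*

*Proof.* The upper bound follows from Lemma 3 and Theorem 2, since $\eta_1=1$.

For the lower bound, take $c$ large and put $q=\sigma^c$, $M=(2\sigma\log q)^2+3$ and $T=\lfloor\log(q/(4M))\rfloor$. Apply Lemma 4 with keys $\Sigma^c$ and data of length $2T$. Let
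$$W=\{uyv\mid u,v\in\Sigma^T,\ y\in\Sigma^c,\ (uv,y)\in V\}.$$
An NFA that guesses $y$ accepts $W$ with $O(q\log q)$ states.

Take an RL-linear grammar of size $s$ for $W$. Fix the first $T$ sides of the schedule. These steps emit $T$ data letters. Fix the other $T$ data letters too.

Among the derivations consistent with these choices, consider those that reach a nonterminal $B$ after $T$ steps. Let $D_B$ and $Y_B$ be their sets of data and keys. Splicing gives $D_B\times Y_B\subseteq V$. RL-linearity makes the sets $D_B$ disjoint, so their total size is at most $\sigma^T$. By Lemma 4, these derivations produce at most $M(sq+\sigma^T)$ words.

Summing over the choices gives
$$\sigma^{2T}q/2\le|W|\le2^T\sigma^TM(sq+\sigma^T)\le(q/4)\,\sigma^T(sq+\sigma^T).$$
Hence $s\ge\sigma^T/q=q^{\log\sigma-1-o(1)}$. As before, we can take $q=n^{1-o(1)}$. □

## 6 Regular Sets of Schedules

Figueira and Libkin [3] classified regular sets of two-tape schedules by the relations that they can define. We classify them by the cost of the normal form.

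**Definition 3.** A set $K$ of schedules is *critical* if there are words $\alpha,\beta,\gamma,\delta,\zeta$ with
$$\alpha\beta^*\gamma\delta^*\zeta\subseteq K,$$
where $\beta$ is nonempty and uses only one side, and $\delta$ uses both sides.

**Lemma 7.** *If $K$ is critical, then $f_K(n)=2^{\Omega(n)}$.*

*Proof.* Reversing all words exchanges the sides and preserves $\operatorname{rl}$, so we may assume $\beta=\mathsf L^p$. Let $h(a)=a^p$ and $h(b)=b^p$. Build a grammar that works in three phases.

1. It follows $\alpha$ and emits only $a$'s.
2. It simulates $M_n$ from 0 to 0, emitting each letter $p$ times on the left.
3. It follows $\gamma\delta^t\zeta$ for any $t\ge0$, emitting $b$ on the left and $a$ on the right. Its final rule produces $b$.

This grammar has size $O(n)$ and follows $K$. Put $x=a^{|\alpha|_{\mathsf L}}$, $i_0=|\gamma\zeta|_{\mathsf L}+1$ and $j_0=|\alpha\gamma\zeta|_{\mathsf R}$. The generated language is
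$$W=\{x\,h(w)\,b^{\,i_0+t|\delta|_{\mathsf L}}\,a^{\,j_0+t|\delta|_{\mathsf R}}\mid w\text{ closed},\ t\ge0\}.$$

Apply Lemma 2 with $y=b^{\,i_0+2^n|\delta|_{\mathsf L}}$ and $m=j_0+2^n|\delta|_{\mathsf R}$. Condition (i) is immediate. Condition (ii) holds because the number of final $a$'s determines $t$, and $h$ is injective.

For (iii), note that every nonempty closed word ends in $a$. So the last block of $b$'s in a word of $W$ has length exactly $i_0+t|\delta|_{\mathsf L}$. If $zya^{m'}\in W$, then $t\ge2^n$, and hence $m'\ge m$. Thus $\operatorname{rl}(W)\ge2^n-1$. □

**Lemma 8.** *If $K$ is regular and not critical, then $f_K(n)=n^{O(1)}$.*

*Proof.* We may assume $K\ne\emptyset$. Take a partial deterministic automaton for $K$ with $k$ states, each on an accepting path. Since $K$ is not critical, no closed walk that uses both sides is reachable from a nonempty closed walk that uses one side.

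We claim that every $\pi\in K$ factors as $\pi_1\pi_2$, where $\pi_1\in K_k$ and $\pi_2$ has at most $2k$ blocks. Cut $\pi$ just after its first $k$ consecutive equal letters. If there are none, take $\pi_2=\varepsilon$. In the first case the run on $\pi_1$ contains a one-sided closed walk. The states at the starts of the odd-numbered blocks of $\pi_2$ must therefore be distinct, which proves the claim.

Let $G$ have size $n$ and follow $K$. Let $W_j(A)$ be the set of terminal words derivable from $A$ with a schedule of at most $j$ blocks. Then $W_0(A)\subseteq\Sigma$ and
$$W_{j+1}(A)=\bigcup_{B\in N}\Bigl(\{u\mid A\Rightarrow^*uB\}\,W_j(B)\ \cup\ W_j(B)\,\{v\mid A\Rightarrow^*Bv\}\Bigr).$$
Each set in braces has an NFA with $n$ states. By induction, $W_{2k}(A)$ has an NFA with $n^{O(k)}$ states. By Lemma 3, it has a grammar $G_A$ of size $n^{O(k)}$ that follows $K_1$.

Let $G'$ simulate $G$ while recording the side and length of the current block, which may not exceed $k$. At any nonterminal $A$, it may instead continue with a start rule of $G_A$. Every word of $G'$ belongs to $L(G)$, and the factorization gives the converse inclusion. The grammar $G'$ has size $n^{O(k)}$ and follows $K_{k+1}$. Theorem 2 completes the proof. □

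**Theorem 5.** *Let $K$ be a regular set of schedules. If $K$ is critical, then $f_K(n)=2^{\Theta(n)}$. Otherwise $f_K(n)=n^{O(1)}$.*

*Proof.* Combine Lemmas 7 and 8 with (1). □

For example, the cost is polynomial for $(\mathsf{LR})^*\mathsf L^*$ and exponential for $\mathsf L^*(\mathsf{LR})^*$.

## 7 Conclusions

In the worst case, the subset construction for the RL-linear normal form cannot be improved by even one nonterminal. For finite automata, even linear grammars and every regular set of schedules that is not critical, it can be replaced by a polynomial construction. When blocks have bounded length, the degree of the polynomial is governed by the information in a letter divided by the entropy of a step of the schedule.

Two numerical questions remain open. Theorem 3 determines the leading term of the degree but not its exact value for fixed $\sigma$ and $r$. For NFAs, Theorem 4 leaves the coefficient of $\log\sigma$ between 1 and 2.
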